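# Reuse Needs Memory: Time–Memory Tradeoffs for Graph Feature Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Graph Neural Networks (GNNs) precompute the Personalized PageRank (PPR) of $F$ feature vectors on a graph with $n$ nodes and $m$ edges. The SCARA model of Liao et al. saves time and memory by propagating one feature at a time and reusing results across features. We study how much reuse any algorithm can achieve with $S$ words of working memory, read-only input and write-only output. The teleport probability is constant, and $F$ and the inverse error are polynomially bounded.

On directed graphs, we prove that estimating each PPR value $\pi$ within $\epsilon\max\{\pi,1/n\}$ requires
$$\tilde\Omega\big(nF+\min\{nF/\epsilon^2,\ m+nmF/S\}\big)$$
input probes in the worst case. The bound is unconditional, and it is tight up to logarithmic factors once $S$ exceeds a constant multiple of $n$. In particular, with linear memory, $F$ features take $F$ times as long as one, up to logarithmic factors. The same tight tradeoff holds on unweighted undirected graphs when $\epsilon\le(n/m)^{3/2}$.

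We derive two further results. With linear memory, $F\le n$ and $\epsilon\le F^{-1/2}$, emitting the embedding of a sparse graph node by node can cost $\tilde\Omega(F)$ times more than emitting it feature by feature. Also, every nearly-linear-time solver for symmetric diagonally dominant systems with relative error $n^{-4}$ needs $\tilde\Omega(n)$ memory.

**Table 1.** Memory and probe complexity of feature PPR with relative error $\epsilon$, omitting logarithmic factors. $C$ is a sufficiently large constant.

| Method or bound | Memory | Probes |
|---|---|---|
| Power iteration per feature [20] | $n$ | $mF$ |
| Random walks per feature [12] | $n$ | $nF/\epsilon^2$ |
| Forward push with random walks [24] | $n$ | $F\sqrt{mn}/\epsilon$ |
| Block-Propagate (Lemma 1) | $S\ge Cn$ | $nF+\min\{nF/\epsilon^2,\ m+nmF/S\}$ |
| **Lower bound, directed** | any $S$ | $nF+\min\{nF/\epsilon^2,\ m+nmF/S\}$ |
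| **Lower bound, undirected**, $\epsilon\le(n/m)^{3/2}$ | $S\ge n$ | $nF+m+nmF/S$ |
| **Lower bound, node-oriented** | any $S$ | $nF\min\{1/\epsilon^2,\ nF/(S+F)\}$ |

## 1 Introduction

Graph learning is now applied to networks with billions of edges. Many scalable GNNs separate propagation from learning [7, 17, 25]. They diffuse the feature matrix over the graph once, and then train an ordinary neural network on the resulting embedding. The cost of handling the graph moves into this precomputation, where memory can be as serious a constraint as time.

SCARA [18] addresses both constraints by working along the feature dimension. Its Feature-Push routine propagates one feature in $O(n)$ memory. Its Feature-Reuse routine stores the results for a few base features and uses them to accelerate similar features. Reuse gives a measured speed-up of up to $1.6\times$, but it does not improve the worst-case bound.

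This design raises two questions. Could a better algorithm share work among arbitrary features while keeping memory small? And is there an inherent advantage in working by features instead of by nodes?

**Existing Bounds Do Not Account for Memory.** Known query lower bounds for PPR [4, 8, 16] measure how much of the input must be seen. They cannot exceed the input size, which is $m+nF$ in our setting. They therefore leave open whether $F$ features can be propagated in nearly $m+nF$ time with the memory of a single feature. To rule this out, one must show that the input has to be read many times.

**Our Contributions.** We prove such a bound for arbitrary randomized algorithms with random access to the input. They may use any arithmetic, any encoding of their memory, and any adaptive order of output.

- We determine the probe complexity of feature PPR with relative error on directed graphs, up to logarithmic factors, jointly in $n$, $m$, $F$, $\epsilon$ and $S\ge Cn$ (Theorem 1). With memory for $b$ columns, reuse saves at most a factor $\tilde O(b)$ in the worst case.
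- We obtain the same tight tradeoff on unweighted undirected graphs for $\epsilon\le(n/m)^{3/2}$ (Theorem 2). This threshold depends only on the average degree.
- We separate feature-oriented from node-oriented output. For sparse graphs, linear memory, $F\le n$ and $\epsilon\le F^{-1/2}$, their costs are $\tilde\Theta(nF)$ and $\tilde\Theta(nF^2)$ (Theorem 3).
- We derive lower bounds for absolute error and for batches of single-source queries on directed graphs. We also show that high-precision solvers for symmetric diagonally dominant (SDD) systems with $T$ probes and $S\le n$ words satisfy $TS=\tilde\Omega(nm)$.

All results are asymptotic worst-case statements, and we do not optimize logarithmic factors. Every rewritable location counts as memory, including scratch disk and an output array that is updated in place. For $S=\Theta(n)$ the tight bounds also describe running time. For larger $S$, tightness concerns input probes.

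*Paper Organization.* Section 2 defines the model and reviews earlier work. Section 3 proves the tradeoffs, and Section 4 develops their implications. Section 5 concludes.

## 2 Preliminaries and Related Works

*Notations.* A graph has $n$ nodes and at most $m$ unweighted edges, with $n\le m\le n^2$ and no parallel edges. As in [18], every node also has a self-loop, which we do not count in $m$. The teleport probability $\alpha\in(0,1)$ is a constant, and $\bar\alpha=1-\alpha$. The columns $x_1,\dots,x_F$ of the feature matrix $X$ are probability vectors with $O(\log n)$-bit entries.

The feature PPR $\pi(x;t)$ is the probability that a walk started from $x$ stops at $t$. At each step, the walk stops with probability $\alpha$ and otherwise follows a uniform out-edge. For an undirected graph with adjacency matrix $A$ and degree matrix $D$, both including the loops,
$$\pi(x)=\sum_{l\ge0}\alpha\bar\alpha^{\,l}(AD^{-1})^lx=\alpha DM^{-1}x,\qquad M=D-\bar\alpha A.\tag{1}$$

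Throughout, $n$ is sufficiently large, $\epsilon,\lambda\le1/4$, and $F,1/\epsilon,1/\lambda\le n^{O(1)}$. A tilde hides factors polylogarithmic in $n$.

**Definition 1 (Approximate Feature PPR).** An estimate has *relative error* $\epsilon$ if
$$|\hat\pi(x_f;t)-\pi(x_f;t)|\le\epsilon\max\{\pi(x_f;t),1/n\}.$$
It has *absolute error* $\lambda$ if the left side is at most $\lambda$. An algorithm must meet its bound either for all entries at once with probability $2/3$, or for each entry with probability $1-1/n$.

Our lower bounds use only one consequence of these two conventions, which follows from Markov's inequality in the second case:

$(\ast)$ For any fixed set of entries, with probability at least $2/3$, at most a $3/n$ fraction of them violate the bound.

**Definition 2 (Bounded-Memory Algorithm).** Each step of an algorithm is a probe or a write.

- A *probe* asks for an in- or out-degree, the $i$-th in- or out-neighbor of a node, the presence of an edge, or an entry of $X$.
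- A *write* outputs a triple $(t,f,\hat\pi(x_f;t))$. Each entry is written at most once and cannot be read back. Unwritten entries are taken to be zero.

Between steps, the algorithm keeps $S\ge1$ words of $O(\log n)$ bits. Its actions and memory updates may depend arbitrarily on this memory, the answer just received, the step number and a random string. We write $T$ for its maximum number of probes.

This is the branching program model. It includes every word-RAM algorithm with the same input and output conventions and $S$ words of working storage. The running time of such an algorithm is at least $T$.

*Pre-Propagation Models.* SGC [25] precomputes a fixed power of the normalized adjacency matrix applied to $X$. GBP [7] uses bidirectional propagation. SCARA [18] adapts the combination of forward push and random walks from FORA [24]. It states a precomputation time of $O(F\sqrt{m\log n}/\lambda)$ for absolute error $\lambda$, with $O(nF)$ total memory.

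*Query Lower Bounds.* For one source on a directed graph, Jiang et al. [16] prove an $\Omega(\min\{m,1/\lambda^2\})$ bound for absolute error and near-optimal bounds for constant relative error. Bertram and Jensen [4] and Cui et al. [8] give tight bounds for estimation problems on undirected graphs. These results allow unlimited memory.

*Time–Space Tradeoffs.* We use the method of Borodin and Cook [6]. The closest earlier work is by Abrahamson [1], and was extended to quantum algorithms by Beame et al. [2]. For exact computation with dense matrices, it gives $TS=\Omega(n^2)$ for matrix–vector products, $\Omega(n^3)$ for linear systems, and $\Omega(n^4)$ for inversion and triple products. Those proofs rely on matrices whose large submatrices have high rank.

Our instance can be seen as a triple product whose outer factors are sparse and nonnegative. Its hardness must also survive approximation, with the right dependence on $\epsilon$. We borrow three tools for this purpose:

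- selectors from group testing [10];
- the use of one middle layer per scale, from depth-two superconcentrators and coding circuits [13, 21];
- the representation of edge signs by 2-lifts [5].

*Other Models.* I/O lower bounds for sparse matrix products [3, 14] restrict algorithms to semiring operations. Streaming algorithms for PageRank [9] read edges sequentially. Laplacian systems can be solved in nearly linear time [22], and, by different algorithms, in nearly logarithmic space [11, 19]. Corollary 3 shows that no high-precision SDD solver achieves both.

*Probabilistic Tools.* We use three standard facts.

1. If $U_i$ are independent with mean zero and $|U_i|\le b_i$, then $\Pr[\sum U_i\ge u(\sum b_i^2)^{1/2}]\le e^{-u^2/2}$ (Hoeffding [15]).
2. A sum of $w$ independent uniform signs takes any given value with probability at most $1/\sqrt w$.
3. For an absolute constant $C_0$, a $d\times d$ matrix of independent uniform signs has spectral norm at most $C_0\sqrt d$ with probability at least $1-2e^{-d}$ [23, Theorem 4.4.5].

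## 3 Tradeoff Framework

The upper bound, Block-Propagate, combines two standard algorithms. The lower bound has two parts. Feature-Isolate arranges random signs so that few output entries can share work, and Feature-Lift turns this arrangement into a graph and a feature matrix.

### 3.1 Overview

We hide independent random signs in the input. We then show that any $K$ designated output entries need about $Kw$ probes, except with exponentially small probability. When $K$ slightly exceeds $S$, the contents of memory cannot compensate for missing probes. All entries together then cost about $nFw$ probes.

Two constraints limit $w$. The graph has room for about $m$ signs, so $w\lesssim m/S$. An entry that averages $w$ random contributions fluctuates by a relative amount $1/\sqrt w$, so $w\lesssim1/\epsilon^2$. Our construction reaches the smaller of these limits.

The difficulty is that the algorithm chooses which $K$ entries to compute together. For example, suppose each target node depends on its own small set of hidden edges. An algorithm can store the edges of several targets, finish all their features, and never read those edges again. If instead all targets depend on a few shared hubs, an entire column follows from a few numbers. We therefore superimpose logarithmically many structures, one for each possible number of targets per feature.

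### 3.2 Block-Propagate

**Algorithm 1** Block-Propagate

**Input:** graph, features $X$, error $\epsilon$, memory $S\ge Cn$
**Output:** estimates $\hat\pi(x_1),\dots,\hat\pi(x_F)$

1. Set $b=\min\{F,\lfloor S/(Cn)\rfloor\}$. Choose $\rho=O(\log n)$ with $\bar\alpha^{\rho}\le\epsilon/(4n)$.
2. If $nF/\epsilon^2\le m\lceil F/b\rceil$, process one feature at a time. Load it, run $\Theta(n\epsilon^{-2}\log n)$ walks truncated at $\rho$ steps, and write the frequencies of their endpoints.
3. Otherwise, process $b$ features at a time. Load them, compute the first $\rho$ terms of their PPR series with one scan of the graph per term, and write the sums.

**Lemma 1.** *Algorithm 1 has relative error $\epsilon$, uses $S$ words, and makes $\tilde O(nF+\min\{nF/\epsilon^2,\ m+nmF/S\})$ probes. For $S=\Theta(n)$, it runs in $\tilde O(F\min\{n/\epsilon^2,m\})$ time.*

*Proof.* Truncation changes an entry by at most $\epsilon/(4n)$. Arithmetic with $O(\log n)$ bits keeps rounding errors below the same amount. In line 2, a Chernoff bound and a union bound give sampling error at most $(\epsilon/2)\max\{\pi,1/n\}$ on all entries with high probability.

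Line 2 uses $O(n)$ words and $\tilde O(nF/\epsilon^2)$ time. Line 3 uses $O(nb)$ words, $nF+O(\rho m\lceil F/b\rceil)$ probes and $\tilde O(mF)$ time. ∎

### 3.3 Feature-Isolate

*Parameters.* We round $F$ down to a power of two and fix the remaining columns arbitrarily. Let $L=\Theta(\log n)$ be the smallest power of two with $L\ge\log_2(nF)+11$. Put $g=L^{10}$, and let $\nu$ be the largest power of two at most $n/L^{13}$. The construction takes powers of two $k,K,w$ satisfying
$$k\le\nu,\qquad L^3\le K\le kF/8,\qquad w\ge g^2.\tag{2}$$
There are $k$ *targets*. A *target entry* is a pair $(t,f)$ of a target and a feature.

A *scale* is a power of two $a\le\min\{k,K\}$, so there are at most $L$ scales. An *edge scale* will hide its signs in the graph, and a *feature scale* will hide them in $X$. We use two layouts.

- The **mixed layout** requires $Kw\le m/L^{27}$ and sets $d=\max\{g,Kw/\nu\}$. Scale $a$ is an edge scale if $aw\ge d$, and a feature scale otherwise.
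- The **feature layout** sets $d=g$. It contains only the scales with $aw\le\nu$, all as feature scales. It is used only in Theorem 3.

In the mixed layout, $Kw\le n^2/L^{27}\le\nu^2$, and hence $d\le\nu$. So every feature scale of either layout has $aw\le\nu$.

*Selectors.* We need a balanced form of a standard object.

**Lemma 2.** *Let $N$ and $a$ be powers of two with $4N\le2^L$, and let $R=\min\{N,2^9a\}$. There are maps $\phi_1,\dots,\phi_L:[N]\to[R]$, each taking every value $N/R$ times, with the following property. For every $Q\subseteq[N]$ with $|Q|\le a$, there is an $l$ such that at least half of the elements of $Q$ share their $\phi_l$-value with no other element of $Q$.*

*Proof.* If $R=N$, use the identity. Otherwise choose independent uniform balanced maps. Fix $Q$ of size $q$, and reveal one map on $Q$ element by element. Given the past, an element repeats an earlier value with probability at most $a(N/R)/(N-a)\le2^{-8}$.

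If the map fails for $Q$, there are more than $q/4$ repeats. This has probability at most $2^q2^{-2q}=2^{-q}$. Hence the probability that all $L$ maps fail for some $Q$ is at most $\sum_{q\ge1}N^q2^{-qL}<1$. ∎

*Hubs, Slots and Cells.* Each scale $a$ has its own copy of the following objects.

- **Hubs.** Apply Lemma 2 to the $k$ targets with size bound $a$. The hubs are the pairs in $[L]\times[R]$, so there are $H_a=L\min\{k,2^9a\}$ of them. Target $t$ has the $L$ hubs $(l,\phi_l(t))$. Each hub has $kL/H_a$ targets.
- **Slots.** In an edge scale, apply Lemma 2 with size bound $K/a$ and $N=\max\{F,2^9K/a\}$. In the same way, this gives $B_a=2^9LK/a$ slots, and each feature has $L$ of them. In a feature scale, each feature has a single slot of its own.
- **Cells.** A cell is a pair $(j,i)$ of a hub and a slot. It holds $w$ uniform signs, whose sum is $Z_{j,i}$. All signs in the construction are independent.

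An entry $(t,f)$ *uses* cell $(j,i)$ if $j$ is a hub of $t$ and $i$ is a slot of $f$.

**Lemma 3.** *Let $\mathcal O$ be a set of $K$ target entries. In the feature layout, assume that $\mathcal O$ involves at most $\nu/w$ targets. Then there is $\mathcal O'\subseteq\mathcal O$ with $|\mathcal O'|\ge K/(8L)$ in which each entry has a private cell: one that it uses and no other entry of $\mathcal O'$ uses. These cells lie in one scale $a\ge K/(2LF)$.*

*Proof.* Let $a_f$ count the entries of $\mathcal O$ with feature $f$. Group the features with $a_f>0$ by the power of two $a$ satisfying $a\le a_f<2a$. Some group $Q$ accounts for at least $K/L$ entries, so
$$K/(2L)\le a|Q|\le K.$$
This $a$ is a scale of the layout, and $a\ge K/(2LF)$. For each $f\in Q$, keep a set $Q_f$ of exactly $a$ of its targets.

Since $|Q|\le K/a$, at least half of the features in $Q$ have a slot that no other feature of $Q$ has. For each such $f$, at least $a/2$ targets in $Q_f$ have a hub that no other target of $Q_f$ has. Let $\mathcal O'$ consist of these pairs $(t,f)$. Then $|\mathcal O'|\ge a|Q|/4\ge K/(8L)$.

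Assign to $(t,f)$ the cell formed by that hub and that slot. If $(t',f')\in\mathcal O'$ uses this cell, the slot forces $f'=f$, and then the hub forces $t'=t$. ∎

*From Cells to Probes.* We now specify what we need from an input built on these signs. Target $t$ will be represented by a node $t^+$.

**Definition 3 (Realization).** A family of inputs indexed by the signs *realizes* a layout with tolerance $\tau$ if the following conditions hold.

1. For each probe, the answer is a function of at most one sign.
2. Every target entry satisfies $\pi(x_f;t^+)>\tau$.
3. There are numbers $\mu(t,f)$ and $c_a\ge8\tau/\sqrt w$, independent of the signs, such that with probability $1-o(1)$ every $\pi(x_f;t^+)$ is within $\tau$ of
$$Y(t,f)=\mu(t,f)+\sum_a c_a\sum_{\substack{(j,i)\text{ in scale }a\\ \text{used by }(t,f)}}Z_{j,i}.$$

**Lemma 4.** *Suppose a layout is realized with tolerance $\tau$, and $K\ge\min\{L^3S,kF/8\}$. Consider an algorithm with $S$ words that, on each input of the family, with probability at least $2/3$, estimates all but $2kF/L^2$ target entries within $\tau$. In the feature layout, assume also that any $K$ consecutively written target entries involve at most $\nu/w$ targets. Then*
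$$T\ge kFw/(256L).$$

*Proof.* Fix the random string so that the algorithm succeeds with probability at least $2/3$ over the signs. Call a written target entry *bad* if it differs from $Y(t,f)$ by more than $2\tau$. By conditions 2 and 3, with probability at least $2/3-o(1)$,
$$\text{at most }2kF/L^2\text{ target entries are bad or unwritten.}\tag{3}$$

A *configuration* is a step number together with a memory content. Put $h=Kw/(32L)$. For given signs, call a configuration *lucky* if the algorithm, started there, writes $K$ target entries within $h$ probes, these entries are distinct, and fewer than $K/(64L)$ of them are bad. In the feature layout, we also require that they involve at most $\nu/w$ targets. We claim that every fixed configuration satisfies
$$\Pr[\text{lucky}]\le e^{-K/(128L)}.\tag{4}$$

Run the algorithm from the configuration, stopping after $K$ target entries or before probe $h+1$. By condition 1, this is a decision tree that reads at most $h$ signs. Condition on a leaf whose entries meet the requirements above on number, distinctness and targets. The written values are now fixed, and the unread signs are independent and uniform.

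Apply Lemma 3 to these entries. At most $2h/w=K/(16L)$ cells have had more than half of their signs read. So at least $K/(16L)$ entries of $\mathcal O'$ have at least $w/2$ unread signs in their private cell. Condition further on all signs except these unread ones.

For each of these entries, $Y$ is now a constant plus $c_a$ times its own sum of at least $w/2$ signs. The entry avoids being bad only if $Y$ falls in a fixed interval of length $4\tau\le c_a\sqrt w/2$. The possible values of $Y$ are $2c_a$ apart, so this has probability at most
$$(\sqrt w/4+1)\sqrt{2/w}\le1/2.$$
These events are independent. By Hoeffding's inequality, fewer than a quarter of the entries are bad with probability at most $e^{-K/(128L)}$. This proves (4).

Suppose first that $K\ge L^3S$. We may assume $T\le kFw=n^{O(1)}$. There are then at most $(T+nF+1)2^{O(SL)}=2^{O(SL)}$ configurations, so by (4), with probability $1-o(1)$ none is lucky. Fix signs for which this and (3) both hold.

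Divide the written target entries into consecutive groups of $K$. There are at least $(7/8-o(1))kF/K$ complete groups. At most $128kF/(LK)$ of them contain $K/(64L)$ or more bad entries. Every other complete group takes more than $h$ probes, since its starting configuration is not lucky. Thus $T\ge h\cdot kF/(2K)=kFw/(64L)$.

In the remaining case, $K=kF/8$. Since $K\ge L^3$, the initial configuration is lucky with probability $o(1)$. Fix signs for which it is not lucky and (3) holds. The first group has at most $16K/L^2<K/(64L)$ bad entries, so $T>h=kFw/(256L)$. ∎

### 3.4 Feature-Lift

*Base Graph.* The base graph has four layers: sources, collectors, hubs and targets. The targets are common to all scales. Each hub is joined to its targets, and each collector is joined to one hub.

In a feature scale, each hub has $w$ collectors and there are no sources. For a feature $f$, the signs in its cell with hub $j$ are written $\sigma_{v,f}$, one for each collector $v$ of $j$. The scale has $H_aw=O(L\nu)$ collectors.

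In an edge scale, each sign becomes an edge between a source and a collector. We pack these edges densely to keep the number of nodes small. Let $p=\max\{1,d/B_a\}$ and $q=\max\{1,d/H_a\}$. Then $pq\le w$, because
$$d\le aw\le H_aw,\qquad d\le Kw/a\le B_aw,\qquad d^2\le Kw\le H_aB_aw.$$
The second chain uses $a\le\min\{\nu,K\}$ and $g\le w$. The third uses $g^2\le w$ and $Kw\le\nu^2$.

Arrange the signs in $w/(pq)$ matrices. Each matrix has $p$ rows for each slot and $q$ columns for each hub, so every cell receives exactly $w$ positions. Both dimensions are powers of two and are at least $d$. Cut the matrices into $d\times d$ *blocks*.

Each block becomes a signed complete bipartite graph on $d$ new sources and $d$ new collectors. A source inherits the slot of its row, and a collector is joined to the hub of its column. Each slot thus has $H_aw/d$ sources, and each hub has $B_aw/d$ collectors. The scale has $H_aB_aw=O(L^2Kw)$ signed edges and $O(L^2Kw/d)=O(L^2\nu)$ sources and collectors.

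*Lifting.* Give all other base edges the sign $+1$. Replace each node $v$ by two copies $v^+$ and $v^-$. Replace an edge $uv$ of sign $\sigma$ by the edges $u^+v^{\sigma}$ and $u^-v^{-\sigma}$.

In the directed version, edges point from sources toward targets. In the undirected version, we add $g$ *ground nodes*. Each is adjacent to both copies of every target and of every feature-scale collector. Finally, we pad to $n$ nodes with isolated nodes and add all self-loops.

Before padding, there are $O(L^3\nu)\le n$ nodes. The signed edges contribute $O(L^3Kw)=o(m)$ edges in the mixed layout and none in the feature layout. All other edges number $O(L^3\nu+gL^2\nu)=o(n)$. So the graph has the required size.

*Features.* Each scale has an amplitude $\xi_a$, which is a power of two chosen below.

- In an edge scale, a source $u$ is *active* for $f$ if its slot belongs to $f$. We put mass $\xi_a$ on $u^+$ for each of the $N_a=LH_aw/d$ active sources.
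- In a feature scale, we put mass $\xi_a$ on $v^{\sigma_{v,f}}$ for each of the $N_a=H_aw$ collectors.

The amplitudes will satisfy $\sum_a\xi_aN_a\le1/2$. The remaining mass of $x_f$ is spread evenly over the $2k$ copies of targets. Therefore
$$\pi(x_f;t^+)\ge\alpha/(4k).\tag{5}$$

Order each adjacency list as in the base graph, with ground nodes and loops in fixed positions. Degrees do not depend on the signs, and every other probe depends on at most one sign. So condition 1 of Definition 3 holds. For both tolerances below, condition 2 follows from (5).

**Lemma 5.** *The directed version realizes the mixed layout with tolerance $\tau=1/(L^4k\sqrt w)$.*

*Proof.* Take $\xi_a=1/(2LN_a)$. Consider a walk at a node with $\delta\ge1$ out-neighbors other than itself. Summing over uses of the loop, it moves on to a specified one of them with probability $\bar\alpha/(\delta+\alpha)$. A walk that reaches a copy of a target stops there.

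Take a signed edge with sign $\sigma$ in a cell used by $(t,f)$. It determines one route from an active source to $t^{\sigma}$. Its contribution to $\pi(x_f;t^+)$ is $c_a(1+\sigma)$, where
$$2c_a=\xi_a\cdot\frac{\bar\alpha}{d+\alpha}\cdot\frac{\bar\alpha}{1+\alpha}\cdot\frac{\bar\alpha}{kL/H_a+\alpha}=\Omega\Big(\frac1{L^3kw}\Big).$$
In a feature scale, the factor $\bar\alpha/(d+\alpha)$ is absent, and $c_a=\Omega(1/(L^2kw))$.

The only other contribution is the fixed initial mass on $t^+$. So $\pi(x_f;t^+)=Y(t,f)$ exactly for a suitable $\mu(t,f)$, and $c_a\ge8\tau/\sqrt w$. ∎

In the undirected version, a walk can cross many signed edges, so PPR is no longer linear in the signs. The ground nodes damp the feedback between layers. Random cancellation controls the feedback inside each block.

**Lemma 6.** *The undirected version realizes either layout with tolerance $\tau=1/(L^6\nu d\sqrt w)$.*

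*Proof.* Fix $f$ and let $\psi=M^{-1}x_f$. For a base node $v$, put
$$z(v)=\tfrac12\big(\psi(v^+)-\psi(v^-)\big),\qquad y(v)=\tfrac12\big(x_f(v^+)-x_f(v^-)\big).$$
Let $\Delta_v=\deg(v)+\alpha$, where $\deg(v)$ counts the neighbors of $v^+$ other than itself. Subtracting the equations of the two copies cancels the ground nodes and gives
$$\Delta_vz(v)-\bar\alpha\sum_{u\sim v}\sigma_{uv}z(u)=y(v),\tag{6}$$
where the sum is over base neighbors. Note that $y$ vanishes on hubs and targets.

The averages of $\psi$ over the two copies, together with its ground values, solve a strictly diagonally dominant system that involves no signs. By (1) and (6), we therefore have
$$\pi(x_f;t^+)=\mu(t,f)+\kappa\sum_{j\text{ hub of }t}z(j).\tag{7}$$
Here $\mu$ is independent of the signs, and $\kappa=\alpha\bar\alpha(\deg(t)+1)/\Delta_t=\Theta(1)$ is the same for all targets.

*Step 1: feedback between layers.* Let $z^0$ solve (6) on the sources and collectors when all hub values are replaced by zero. For a hub $j$, define
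$$\zeta_j=\frac{\bar\alpha}{\Delta_j}\sum_{v\text{ collector of }j}z^0(v).$$
Let $z_{\max}$ be the largest $|z(j)|$ over all hubs.

Subtract the equations for $z$ and $z^0$ at a source or collector where $|z-z^0|$ is largest. The diagonal coefficient exceeds the total absolute weight on non-hub neighbors by at least $\alpha g$, and there is at most one hub neighbor. Hence $|z-z^0|\le z_{\max}/(\alpha g)$ on all sources and collectors.

A target has at most $L^2$ hubs and $\Delta_t\ge g$, so $|z(t)|\le L^2z_{\max}/g$. Equation (6) at a hub now gives
$$|z(j)-\zeta_j|\le L^2z_{\max}/g=z_{\max}/L^8.\tag{8}$$
In particular, $z_{\max}\le2\max_j|\zeta_j|$.

*Step 2: feedback inside a block.* Let $W_{j,f}$ be the sum of $Z_{j,i}$ over the slots $i$ of $f$ in the scale of $j$. All hubs of one scale have the same $\Delta_j$. In a feature scale, we have exactly
$$\zeta_j=\gamma_aW_{j,f},\qquad\gamma_a=\frac{\bar\alpha\,\xi_a}{2\Delta_j(g+1+\alpha)}.$$

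In an edge scale, consider a block with sign matrix $\Sigma$, sources $U$ and collectors $V$. Put $\theta=(d+\alpha)(d+1+\alpha)$. Eliminating the sources gives
$$z^0_V=\frac{\bar\alpha}{\theta}\Big(I-\frac{\bar\alpha^2}{\theta}\Sigma^{\top}\Sigma\Big)^{-1}\Sigma^{\top}y_U=\frac{\bar\alpha}{\theta}\big(\Sigma^{\top}+E(\Sigma)\big)y_U,$$
where the remainder satisfies $E(-\Sigma)=-E(\Sigma)$.

With probability $1-o(1)$, all blocks satisfy $\|\Sigma\|\le C_0\sqrt d$. On this event, the Neumann series gives $\|E(\Sigma)\|=O(\|\Sigma\|^3/d^2)=O(d^{-1/2})$.

Let $U_f\subseteq U$ be the sources active for $f$, and let $V_j\subseteq V$ be the collectors of $j$. Then
$$\zeta_j=\gamma_a\Big(W_{j,f}+\sum_{\text{blocks}}\mathbf 1_{V_j}^{\top}E(\Sigma)\mathbf 1_{U_f}\Big),\qquad\gamma_a=\frac{\bar\alpha^2\xi_a}{2\Delta_j\theta}.$$
Conditioned on the norm bounds, the blocks are still independent, and each is symmetric under negation. The terms of the sum are therefore independent with mean zero. Each has absolute value $O(\sqrt{|V_j||U_f|/d})$, and $\sum_{\text{blocks}}|V_j||U_f|=Lw$.

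Apply Hoeffding's inequality with $u=L$ to this sum, and unconditionally to $W_{j,f}$. There are at most $nF\le2^L$ pairs $(j,f)$. So with probability $1-o(1)$, all pairs in all scales satisfy
$$|W_{j,f}|\le L^{3/2}\sqrt w,\qquad|\zeta_j-\gamma_aW_{j,f}|=O\big(\gamma_aL^{3/2}\sqrt{w/d}\big).\tag{9}$$

*Step 3: amplitudes.* Put $\gamma=1/(L^5\nu dw)$, and choose each $\xi_a$ so that $\gamma\le\gamma_a<2\gamma$. Counting the edges at the hubs of one scale gives $H_a\Delta_j=O(L^2\nu)$. An edge scale therefore has mass
$$\xi_aN_a=O(\gamma\Delta_jd^2\cdot LH_aw/d)=O(\gamma L^3\nu dw)=O(L^{-2}).$$
A feature scale has mass $O(\gamma\Delta_jgH_aw)=O(L^{-2})$ as well. The total over all scales is at most $1/2$, as required.

By (8) and (9), $z_{\max}=O(\gamma L^{3/2}\sqrt w)$. Since $d\ge L^{10}$, every hub satisfies
$$|z(j)-\gamma_aW_{j,f}|=O(\gamma\sqrt w\,L^{-7/2}).$$
Substitute this into (7), which has at most $L^2$ terms, and set $c_a=\kappa\gamma_a$. We obtain
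$$|\pi(x_f;t^+)-Y(t,f)|=O(\gamma\sqrt w\,L^{-3/2})\le\gamma\sqrt w/L=\tau.$$
Finally, $c_a\ge\kappa\gamma\ge8\tau/\sqrt w$. ∎

### 3.5 Complexity Analysis

When $w$ would be too small for (2), the cost of reading the features is enough.

**Lemma 7.** *Let $k\le n/2$ be a power of two. Relative error $\epsilon$, or absolute error $\lambda\le1/(4k)$, requires $T>kF/2$, even on the graph that has only self-loops.*

*Proof.* On this graph, $\pi(x)=x$. Fix $k$ disjoint pairs of nodes. For each feature and each pair, put mass $1/k$ on a random node of the pair. An accurate estimate at the first node of the pair reveals this choice.

If $T\le kF/2$, at least half of the choices are never probed. With probability at least $1/2$, at least half of those are guessed wrongly. This contradicts $(\ast)$. ∎

Write $\bar S=\min\{S,nF\}$, so that $m+nmF/S=\Theta(nmF/\bar S)$.

**Theorem 1.** *On directed graphs, every algorithm with $S$ words and relative error $\epsilon$ has*
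$$T=\tilde\Omega\big(nF+\min\{nF/\epsilon^2,\ m+nmF/S\}\big).$$
*For $S\ge Cn$, this is tight up to logarithmic factors. For $Cn\le S\le\tilde O(n)$, the optimal running time is $\tilde\Theta(F\min\{n/\epsilon^2,m\})$.*

*Proof.* Lemma 7 gives the term $nF$. Take $k=\nu$, and let $K$ be the smallest power of two at least $\min\{L^3S,kF/8\}$. Then $K=\tilde\Theta(\bar S)$. Put
$$w^*=\min\Big\{\frac{m}{L^{27}K},\ \frac1{L^{12}\epsilon^2}\Big\}.$$
It suffices to show $T=\tilde\Omega(nFw^*)$. If $w^*<g^2$, Lemma 7 already gives this. Otherwise let $w$ be the largest power of two at most $w^*$, and use the inputs of Lemma 5.

For each feature, at most $k/L^2$ targets have PPR above $L^2/k$. On the other targets, the permitted error is at most $\epsilon L^2/k\le\tau$. By $(\ast)$, the hypothesis of Lemma 4 holds. Hence $T\ge kFw/(256L)=\tilde\Omega(nFw^*)$.

The upper bounds follow from Lemma 1. ∎

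**Theorem 2.** *On undirected graphs, every algorithm with $S$ words and relative error $\epsilon$ has*
$$T=\tilde\Omega\Big(nF+nF\min\Big\{\frac1{\epsilon^2},\ \Big(\frac{n}{\epsilon\bar S}\Big)^{2/3},\ \frac m{\bar S}\Big\}\Big).$$
*If $S\ge Cn$ and $\epsilon\le(n/m)^{3/2}$, the optimal number of probes is $\tilde\Theta(nF+m+nmF/S)$. If $\epsilon\le n^{-2}$, this expression is a lower bound for every $S$.*

*Proof.* Repeat the proof of Theorem 1 with Lemma 6, the mixed layout, and
$$w^*=\min\Big\{\frac m{L^{27}K},\ \frac1{L^{36}\epsilon^2},\ \Big(\frac{\nu}{L^8\epsilon K}\Big)^{2/3}\Big\}.$$
Since $d=\max\{L^{10},Kw/\nu\}$, the last two terms ensure $\epsilon L^8d\sqrt w\le1$. This is the required inequality $\epsilon L^2/k\le\tau$.

If $\bar S\ge n$ and $\epsilon\le(n/m)^{3/2}$, then $\epsilon^{-2}\ge m/n\ge m/\bar S$ and
$$(n/(\epsilon\bar S))^{2/3}\ge(m/n)(n/\bar S)^{2/3}\ge m/\bar S.$$
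If $\epsilon\le n^{-2}$, both quantities are at least $n^2/\bar S\ge m/\bar S$. In either case the minimum is $m/\bar S$. Lemma 1 supplies the upper bound for $S\ge Cn$. ∎

In particular, for $\epsilon\le n^{-2}$, a probe count of $\tilde O(m+nF)$ requires $S=\tilde\Omega(\min\{m,nF\})$. Up to logarithmic factors, memory must be large enough to hold either the graph or the embedding.

## 4 Implications

### 4.1 Effect of Feature Orientation

Mini-batch training consumes complete rows of the embedding. Call an algorithm *node-oriented* if its output is a sequence of batches, each containing all $F$ entries of at most $\lceil S/F\rceil$ nodes. The algorithm may choose the batches adaptively and compute them in any way.

**Theorem 3.** *A node-oriented algorithm with $S$ words and relative error $\epsilon$ has*
$$T=\tilde\Omega\big(nF\min\{1/\epsilon^2,\ nF/(S+F)\}\big),$$
*even on a fixed undirected graph with at most $n$ edges.*

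*Proof.* Take $k=\nu$, and let $K$ be the smallest power of two at least $L^3(S+F)$. Put $w^*=\min\{\nu F/(2K),\ 1/(L^{36}\epsilon^2)\}$. If $w^*<g^2$, apply Lemma 7. Otherwise round $w^*$ down to a power of two $w$, so that (2) holds.

Use Lemma 6 with the feature layout. Its graph contains no hidden signs and has at most $n$ edges. A run of $K$ consecutive target entries covers every batch that it meets, except possibly the first and the last. The number of targets it involves is thus at most
$$K/F+2\lceil S/F\rceil\le2K/F\le\nu/w.$$
Also $\epsilon L^2/k\le\tau$, so Lemma 4 applies as in Theorem 1. ∎

Let $m=O(n)$, $Cn\le S=O(n)$, $F\le n$ and $\epsilon\le F^{-1/2}$. Algorithm 1 writes the embedding by columns in $\tilde O(nF)$ time, while Theorem 3 requires $\tilde\Omega(nF^2)$ probes to write it by rows. The latter bound is attained by recomputing all columns for each of $O(F)$ batches.

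### 4.2 Effect of the Error Measure

**Corollary 1.** *On directed graphs with $S\le m$, absolute error $\lambda$ requires*
$$T=\tilde\Omega\Big(F\min\Big\{\frac1{\lambda^2},\ \frac{\sqrt{m/S}}{\lambda},\ \frac{mn}S\Big\}\Big).$$

*Proof.* If $\lambda>L^{-4}$, use Lemma 7 with $k=1$. Otherwise put $k^*=\sqrt{S/m}/\lambda$, and let $k$ be the largest power of two at most $\min\{\nu,\max\{8L^3,k^*/4\}\}$. Then $k\ge8L^3$ and $\lambda\le1/(4k)$.

Define $K$ from $k$ as in Theorem 1, and put $w^*=\min\{m/(L^{27}K),(L^4k\lambda)^{-2}\}$. If $w^*<g^2$, use Lemma 7. Otherwise round $w^*$ down to a power of two and use Lemmas 4 and 5, whose tolerance is at least $\lambda$. In both cases,
$$T=\tilde\Omega(kFw^*)=\tilde\Omega\big(F\min\{mk/S,\ 1/(k\lambda^2)\}\big).$$
Up to logarithmic factors, $k$ is the median of $1$, $k^*$ and $n$. The three possibilities give the three terms. ∎

The middle term is the precomputation bound of SCARA divided by $\sqrt S$. For $Cn\le S\le\min\{m,nF\}$ and $\lambda\le\sqrt{S/m}/n$, line 3 of Algorithm 1 matches the corollary.

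### 4.3 Single-Source Queries

The hardness does not depend on dense features.

**Corollary 2.** *There is a constant $c$ such that, for $F\le n$, $S\le m/\log^cn$ and $\epsilon\le\log^{-c}n$, the lower bound of Theorem 1 holds when the features are the indicator vectors of $F$ fixed distinct nodes.*

*Proof.* At a polylogarithmic loss, assume $F\le\nu/(2L)$. For large $c$, the proof of Theorem 1 has $w^*\ge g^2$. The scale found by Lemma 3 satisfies $a\ge K/\nu$, and hence $aw\ge d$. We may therefore delete all feature scales.

The remaining features are fixed, and we generate them inside the graph. For each slot in use, add a node pointing to the $+$ copies of its sources. Add one more node pointing to all copies of targets. For each feature $f$, add a query node pointing to that extra node and to the nodes of its slots. This adds $O(L^3\nu)$ nodes and edges.

A walk from the query node of $f$ reaches each active source in scale $a$ with the same probability $\Omega(d/(L^2H_aw))$. Through the extra node, it reaches each target copy with probability $\Omega(1/(L^2k))>\tau$. So the proof of Lemma 5 applies with the same tolerance, and Lemma 4 gives the bound. ∎

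### 4.4 Linear Solvers and Other Normalizations

Our proofs use correctness only on the hard inputs, whose degrees are fixed. An algorithm can therefore rescale entries by degrees without making any probes.

**Corollary 3.** *Consider a solver for SDD systems $Mz=x$ with $n$ unknowns and $O(m)$ nonzeros. Suppose that it reads $M$ by entries and adjacency lists, uses $S\le n$ words, and writes each coordinate of $\hat z$ once. If $\|\hat z-z\|_M\le n^{-4}\|z\|_M$ with probability at least $2/3$, then $TS=\tilde\Omega(nm)$. In particular, running time $\tilde O(m)$ requires $S=\tilde\Omega(n)$.*

*Proof.* Use $M$ from (1) with $\alpha=1/2$. Each probe of $M$ is simulated by $O(1)$ graph probes. Since $M\succeq\alpha I$, we have $\|z\|_M\le\alpha^{-1/2}$, and so $\|\hat z-z\|_\infty\le n^{-4}/\alpha$.

Thus $\alpha D\hat z$ is within $n^{-3}$ of $\pi(x)$ in every entry, which implies relative error $n^{-2}$. Apply Theorem 2 with $F=1$. ∎

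After diagonal scaling, these matrices have condition number at most $3$. The memory requirement therefore already holds for well-conditioned systems.

The same rescaling covers every convolution coefficient $r\in[0,1]$ of [18]. Propagating $D^{r-1}x$ with $D^{r-1}AD^{-r}$ yields $D^{r-1}\pi(x)$. Entrywise error $n^{-5}$ in this vector gives relative error $n^{-2}$ for $\pi(x)$, even after the input is rounded to $O(\log n)$ bits. At that precision, the bound $\tilde\Omega(nF+m+nmF/S)$ holds on undirected graphs for every $r$, with feature entries in $[0,1]$.

## 5 Conclusion

We have shown that working memory limits how much computation can be reused across features. On directed graphs with at least $Cn$ words of memory, the better of random walks and blockwise power iteration is optimal in probes for relative error, up to logarithmic factors. The same holds on undirected graphs when $\epsilon\le(n/m)^{3/2}$. The construction also separates feature-oriented from node-oriented output, and it shows that nearly-linear-time SDD solvers need nearly linear memory at high precision.

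We have not determined the exact tradeoff for sublinear memory, for coarser error on undirected graphs, or for the whole range of absolute error. Our bounds also leave room for savings on correlated features, which is the case that Feature-Reuse targets.

## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.*, 1991.

[2] P. Beame, N. Kornerup, M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. *STOC*, 2024. arXiv:2401.05321.

[3] M. Bender, G. Brodal, R. Fagerberg, R. Jacob, E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. *Theory Comput. Syst.*, 2010.

[4] C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

[5] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[6] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

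[7] M. Chen et al. Scalable graph neural networks via bidirectional propagation. *NeurIPS*, 2020.

[8] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[9] A. Das Sarma, S. Gollapudi, R. Panigrahy. Estimating PageRank on graph streams. *J. ACM*, 2011.

[10] A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.*, 2005.

[11] D. Doron, F. Le Gall, A. Ta-Shma. Probabilistic logarithmic-space algorithms for Laplacian solvers. *APPROX/RANDOM*, 2017.

[12] D. Fogaras, B. Rácz, K. Csalogány, T. Sarlós. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. *Internet Math.*, 2005.

[13] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Trans. Inf. Theory*, 2013.

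[14] G. Greiner, R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. *LATIN*, 2010.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[16] X. Jiang, H. Liu, S. Luo, X. Xiao. Near-optimality for single-source personalized PageRank. *Proc. ACM Manag. Data (PODS)*, 2026. arXiv:2507.14462.

[17] J. Klicpera, A. Bojchevski, S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. *ICLR*, 2019.

[18] N. Liao, D. Mo, S. Luo, X. Li, P. Yin. SCARA: Scalable graph neural networks with feature-oriented optimization. *PVLDB*, 2022. arXiv:2207.09179.

[19] J. Murtagh, O. Reingold, A. Sidford, S. Vadhan. Derandomization beyond connectivity: Undirected Laplacian systems in nearly logarithmic space. *FOCS*, 2017.

[20] L. Page, S. Brin, R. Motwani, T. Winograd. The PageRank citation ranking: Bringing order to the web. Stanford InfoLab, 1999.

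[21] N. Pippenger. Superconcentrators of depth 2. *J. Comput. Syst. Sci.*, 1982.

[22] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] S. Wang, R. Yang, X. Xiao, Z. Wei, Y. Yang. FORA: Simple and effective approximate single-source personalized PageRank. *KDD*, 2017.

[25] F. Wu et al. Simplifying graph convolutional networks. *ICML*, 2019.
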